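# The Price of Mode Covering: Alignment as Distribution Learning without Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun et al. showed that a target language model can be learned in forward KL at rate $O(1/n)$ from one comparison on each of $n$ prompts, provided that the target lies in the model class. We determine how far this proviso can be relaxed. Let $B$ bound the spread of log-probabilities, and let $\gamma\le1$ be the preference exponent. To come within a factor $A$ of the best forward KL in the class, the necessary and sufficient number of comparisons *per prompt* is
$$\max\{\sqrt W,\;W/\ln n\},\qquad W=\exp\big(B\max\{\gamma,1/A\}\big),$$
for large $n$, up to factors polynomial in $B$, $1/\gamma$ and the inverse additive error. For reverse KL the same formula holds with $W=e^{\gamma B}$. Mode covering can therefore cost exponentially more than mode seeking, however many prompts are available. With one comparison per prompt and $\gamma B\le1$, the optimal factor is $\Theta(B)$, and we attain it with an $O(1/n)$ remainder.

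## 1 Introduction

Yun et al. [1] treat alignment as learning a target language model (LM) $\pi^*$ from comparisons distributed as
$$\mathbb P_{\pi^*}(a\succ b\mid x)=\frac{\pi^*(a\mid x)^\gamma}{\pi^*(a\mid x)^\gamma+\pi^*(b\mid x)^\gamma}.\tag{1}$$
They give three estimators with forward KL error $O(\ln|\Pi|/n)$. All three guarantees assume that $\pi^*$ belongs to the class $\Pi$.

For learning from demonstrations, this assumption is dispensable. Given one sample of $\pi^*$ per prompt, a progressive mixture comes within $\ln|\Pi|/(n+1)$ of the best model in $\Pi$ in expectation, whatever the target [2]. One would hope for a similar guarantee from preferences, perhaps with a factor $A\ge1$:
$$\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)\le A\min_{\pi\in\Pi}\mathrm{KL}(\pi^*\|\pi)+\varepsilon.\tag{2}$$

One obstacle is the normalizing constant of $\pi^*(\cdot\mid x)$, which no single comparison reveals. Yun et al. argue informally that this constant makes direct forward KL minimization intractable, and they leave the comparison of mode-covering and mode-seeking objectives open. It is not clear that the obstacle is real, since errors made on individual prompts might average out over many prompts.

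> *When the target lies outside the model class, which factors $A$ can be achieved with $k$ comparisons per prompt?*

**Our contributions.** We answer this question with upper and lower bounds that match up to polynomial factors (Table 1).

- **Lower bounds** (Section 3). Factor $A$ requires about $e^{B/(2A)}$ comparisons per prompt. This holds for adaptive and improper learners with unlimited prompts, even if comparisons return exact reward differences.
- **One comparison per prompt** (Section 4). In the offline protocol of [1] with $\gamma B\le1$, a multiplicative update attains the optimal factor $\Theta(B)$ at rate $1/n$. The estimators of [1] can incur a factor $\Omega(e^B)$.
- **The full trade-off** (Section 5). A tempered resampling rule matches the lower bounds, including their dependence on the number of prompts. Reverse KL avoids the normalization cost.

**Table 1.** Comparisons needed per prompt. The last three rows hold up to polynomial factors (Corollary 6).

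| Divergence | Factor | Unlimited prompts | $\ln n$ polynomial |
|---|---|---|---|
| Forward, $\gamma B\le1$ | $\Theta(B)$ | $1$ | $1$ |
| Forward | $A\in[1,B]$ | $e^{B\max\{\gamma,1/A\}/2}$ | $e^{B\max\{\gamma,1/A\}}$ |
| Forward | $1$ | $e^{B/2}$ | $e^{B}$ |
| Reverse | $A\in[1,B]$ | $e^{\gamma B/2}$ | $e^{\gamma B}$ |

To our knowledge, these are the first matching bounds for forward KL learning from preferences without realizability. Appendix A discusses earlier work and credits the tools we use. Proofs are in Appendix C.

## 2 Preliminaries

**Language models.** Prompts are drawn from $\mathcal D$. The response set $\mathcal A$ is finite, and $U$ is the uniform distribution on it. We write $\mathrm{KL}(\pi\|\pi')=\mathbb E_{x\sim\mathcal D}\,\mathrm{KL}(\pi(x)\|\pi'(x))$ and $\sigma(z)=1/(1+e^{-z})$. A *problem* is a triple $(\mathcal D,\mathcal A,\Pi)$ with $\Pi$ finite. The learner knows the problem and the parameters $B\ge2$ and $\gamma\in(0,1]$.

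**Assumption 1 (Bounded range).** Every $\pi\in\Pi\cup\{\pi^*\}$ satisfies $\pi(a\mid x)\le e^B\pi(b\mid x)$ for all $x,a,b$.

This is the boundedness assumption of [1] up to a factor of two. Their bound $R$ gives range at most $2R$, and range at most $B$ gives their bound with $R=B$. Mixtures preserve the range bound. LMs of range at most $B$ satisfy $e^{-B}U\le\pi\le e^BU$, so the KL divergence between two of them is at most $2B$.

**Definition 2 (Competitive learner).** An *$(n,k)$-learner* receives $n$ independent prompts. On each, it may request up to $k$ independent labels from (1), choosing the pairs adaptively and in any order across prompts. It outputs an arbitrary LM $\hat\pi$. It is *forward $(A,\varepsilon)$-competitive* if (2) holds for every $\pi^*$ of range at most $B$. It is *reverse $(A,\varepsilon)$-competitive* if the same holds with the arguments of both divergences exchanged.

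We write $\mathrm{OPT}$ for the minimum in (2). The protocol of [1] is the case $k=1$, with both responses drawn from a fixed LM $\mu$.

**What is misspecified?** Only the class $\Pi$ is. The preference model (1) holds exactly at every prompt, so the target is identifiable from its preference probabilities.

## 3 Lower Bounds

Define the effective budget $k_{\rm eff}=k\cdot\min\{k,\,B+\ln n\}$, which never exceeds $k^2$.

**Theorem 3.** There is a universal constant $c>0$ such that the following hold for all $n,k\ge1$ and $1\le A\le B$.

(a) If every problem with $|\Pi|\le e^B$ admits a forward $(A,1)$-competitive $(n,k)$-learner, then
$$k_{\rm eff}\ge c\,(A/B)^2\,e^{B/A}.$$
This remains true if comparing $a$ and $b$ returns $\ln\pi^*(a\mid x)-\ln\pi^*(b\mid x)$ exactly.

(b) If every problem with $|\Pi|=2$ admits a forward $(A,1/100)$-competitive $(n,k)$-learner, then $k_{\rm eff}\ge c\,e^{\gamma B}/(AB)$. The same holds in the reverse direction.

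**The hard instance.** For (a), we divide the responses into groups, one of which is special. At most prompts, the target concentrates on one random response from the special group. The remaining prompts are decoys, at which many responses share a high reward.

A high-reward response receives little probability at a decoy, because the normalizing constant is large there. Comparisons cannot see this. A small fraction of decoys can therefore cancel the evidence for all groups simultaneously. The best model knows the special group and pays about $\ln k_{\rm eff}$, while the learner pays about $B$.

Part (b) reflects a separate and more familiar cost, the saturation of the sigmoid. Part (a) does not involve $\gamma$.

## 4 Linearized Weight Approach

Both of our forward KL learners rest on the following inequality, valid for every positive function $h(x,a)$:
$$\mathbb E_{\pi^*}\ln h\le\mathrm{KL}(\pi^*\|\pi)+\mathbb E_\pi h-1.\tag{3}$$
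It follows from $\ln z\le z-1$ with $z=\pi h/\pi^*$.

Suppose that, for the current model $\nu$, we can estimate a weight $h$ with $\mathbb E_\nu h=1$ and $\mathbb E_{\pi^*}\ln h\ge\alpha\,\mathrm{KL}(\pi^*\|\nu)$. By (3), either some $\pi\in\Pi$ has a larger mean weight than $\nu$, or $\nu$ is already within a factor $1/\alpha$ of optimal.

**The update.** Fix a known $\mu$ with $\pi\le C\mu$ for all $\pi\in\Pi$. Let $p_1$ be uniform on $\Pi$. At the $t$-th prompt, set $\nu_t=\sum_\pi p_t(\pi)\pi$, draw $a_t\sim\mu(x_t)$, and compute a weight estimate $Y_t$. With step size $\lambda$, put
$$X_t(\pi)=\frac{\pi(a_t\mid x_t)-\nu_t(a_t\mid x_t)}{\mu(a_t\mid x_t)}\,Y_t,\qquad p_{t+1}(\pi)=p_t(\pi)\big(1+\lambda X_t(\pi)\big).\tag{4}$$
The output is $\hat\pi=\frac1n\sum_t\nu_t$.

**Convergence guarantee.** In the offline protocol we also receive $b_t\sim\mu(x_t)$ and the label $y_t=\mathbf 1\{a_t\succ b_t\}$. With $\tau=\sigma'(\gamma B)$, use
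$$Y_t=\frac{4\tau}{\gamma(B+1)}\cdot\frac{\nu_t(b_t\mid x_t)}{\mu(b_t\mid x_t)}\big(y_t-\mathbb P_{\nu_t}(a_t\succ b_t\mid x_t)\big).\tag{5}$$

**Theorem 4.** For a suitable $\lambda$, the learner (4)–(5) satisfies
$$\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)\le\Big(1+\frac{B+1}{\tau^2}\Big)\mathrm{OPT}+\frac{128\,C^3}{\tau^2\gamma^2}\cdot\frac{\ln|\Pi|}{n}.$$

If $\gamma B\le1$, then $\tau^{-2}\le26$ and the factor is $O(B)$. Theorem 3(a) with $k=1$ forces $A=\Omega(B)$, so this order is optimal. Unlike the bounds of [1], the remainder uses a density ratio $C$ rather than generalized coverage.

## 5 Tempered Resampling Approach

**Tempering.** Let $\alpha=1/A$ and $v=(\pi^*/\nu)^\alpha$. Draw $b_1,\dots,b_m$ independently from $\nu(x)$ and consider
$$h(x,a)=(m+1)\,\mathbb E\left[\frac{v(a)}{v(a)+\sum_{i=1}^m v(b_i)}\right].\tag{6}$$
This weight depends only on ratios of target probabilities. Once $m$ is of order $e^{B/A}$, up to polynomial factors, it has the property required in Section 4 up to a small error.

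**Trading comparisons for prompts.** We estimate (6) by a tournament in which the leader rarely changes. Such a tournament has few possible histories, and the probability of each history can be estimated from a small sample of its matches. This reduces the labels per prompt and increases the variance, which additional prompts absorb.

**Convergence guarantee.** Let
$$W_{\rm fwd}=\exp\big(B\max\{\gamma,1/A\}\big),\qquad W_{\rm rev}=e^{\gamma B}.$$
A *polynomial factor* is a quantity bounded by a universal power of $B/(\gamma\varepsilon)$.

**Theorem 5.** Let $1\le A\le B$, $0<\varepsilon\le1$ and $|\Pi|\ge2$. There is a polynomial factor $P$ with the following property. Suppose that
$$n\ge Pe^{3B}\ln|\Pi|\qquad\text{and}\qquad k\cdot\min\Big\{k,\ \ln\frac n{\ln|\Pi|}\Big\}\ge PW.$$
For $W=W_{\rm fwd}$, there is a forward $(A,\varepsilon)$-competitive $(n,k)$-learner. For $W=W_{\rm rev}$, there is a reverse $(1,\varepsilon)$-competitive one.

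**Corollary 6.** Let $1\le A\le B$, $\varepsilon\le1/100$ and $n\ge PBe^{3B}$. Fix a direction, and let $W$ be the corresponding quantity above. The least $k$ for which every problem with $|\Pi|\le e^B$ admits an $(A,\varepsilon)$-competitive $(n,k)$-learner equals
$$\max\{\sqrt W,\ W/\ln n\}$$
up to a polynomial factor.

For example, fix $\gamma$ and $\varepsilon$, allow unlimited prompts, and let $k=\lceil e^{\vartheta B}\rceil$ with $\gamma/2<\vartheta\le1/2$. As $B\to\infty$, the optimal forward factor is
$$(1+o(1))\,\frac{B}{2\ln k},$$
while the optimal reverse factor is $1$.

**Why is reverse KL cheaper?** The difference $\mathrm{KL}(\pi\|\pi^*)-\mathrm{KL}(\pi'\|\pi^*)$ is affine in $\ln\pi^*$, and the normalizing constant cancels from it. Only the sigmoid has to be inverted. A difference of forward divergences is an expectation under $\pi^*$, so the normalizing constant determines how much each response counts at each prompt.

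## 6 Conclusion

For forward KL, realizability is what allows one comparison per prompt to suffice. Without it, a factor of order $B$ is unavoidable in that protocol, and any constant factor requires exponentially many comparisons per prompt. Our upper bounds hold in expectation and are not computationally efficient, and our forward learners output mixtures. The exact polynomial factors and the optimal trade-off for proper learners remain open.

# Appendix

## A Related Work

**Distribution learning from preferences.** Dumoulin et al. [3] proposed a density estimation view of preference learning, and [1] proved finite-sample guarantees. Kim et al. [4] gave a coverage-dependent $1/n$ lower bound for offline learning in a realizable softmax class. That bound vanishes with more data, whereas ours persists for every $n$.

**Misspecification and heterogeneity.** Approximation factors have been studied for Hellinger learning from demonstrations [5] and for reverse KL distillation from a teacher [6]. Gölz et al. [7] and Aiyer and Shao [8] study what limited comparisons per user or context reveal about average utility. Average utility is linear in the reward, so these works are the closest precedents for our reverse KL statements. They do not face the normalization cost of Theorem 3(a).

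**Normalization and small samples.** Block and Shetty [9] bound the cost of estimating one partition function. Such bounds do not rule out averaging across prompts, which in our setting saves a square root. Mohri et al. [10] use minimax polynomials to reduce the small-group bias of logarithmic rewards.

**Tools.** Chebyshev moment matching is a standard lower bound method [11], and the scale $k\min\{k,\ln n\}$ also governs learning a population of coins [12]. Low-degree indistinguishable distributions appear in [14, 15]. Lemma 11 combines the Chebyshev approximation of AND [13], its degree–weight trade-off [14], and the idea that decision trees with few unexpected answers can be accelerated [16]. Update (4) is a form of Prod [17]. Tempered self-normalized weights are used in variational inference [18]. We prove the versions we need.

## B Additional Remarks

**Small misspecification.** Place a hard instance on a fraction $\varphi$ of the prompts, and make all LMs uniform elsewhere. Then $\mathrm{OPT}\le2B\varphi$, and Theorem 3(a) holds with additive error $\varphi$ in place of $1$. The obstruction thus persists arbitrarily close to realizability. For fixed $k$ it holds for all $n$, so no remainder that vanishes with $n$, uniformly over prompt distributions, can absorb it.

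**Offline data.** Suppose each prompt comes with $k$ independent uniform pairs. They coincide with the pairs our learner would request with probability $|\mathcal A|^{-2k}$, independently of the prompt and the labels. Discarding the other prompts simulates the learner. With unlimited prompts, the threshold $\sqrt W$ is therefore the same offline.

**The estimators of [1].** Take one prompt, three responses, $\mu=U$ and $\gamma B\le1$. Let
$$\pi^*\propto(1,1,e^{-B}),\qquad\pi_1\propto(1,1,e^{2-B}),\qquad\pi_2\propto(1,e^{-1},e^{-B}).$$
Then $\mathrm{KL}(\pi^*\|\pi_1)\le e^{2-B}$, while $\mathrm{KL}(\pi^*\|\pi_2)\ge1/20$ by Pinsker's inequality.

The logistic loss has curvature in $[1/6,1/4]$ on $[-1,1]$. Summed over the three pairs, the excess population loss is thus at least $2\gamma^2/3$ for $\pi_1$ and at most $\gamma^2/4$ for $\pi_2$. Preference maximum likelihood over $\Pi=\{\pi_1,\pi_2\}$ converges to $\pi_2$. If the reward class induces $\Pi$, so do the distillation and reverse KL estimators analyzed in [1]. All three incur a factor $\Omega(e^B)$.

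## C Theoretical Guarantees

### C.1 Auxiliary Lemmas

Call a polynomial $f$ *$d$-tame* if $\deg f\le d$ and $|f(z)|\le(1+2|z|)^d$ for all $z\in\mathbb C$.

Suppose a randomized algorithm adaptively reads at most $d$ independent bits, each constant or $\mathrm{Bernoulli}(u+z)$ for a fixed $u\in[0,1]$, and outputs a number in $[0,1]$. Its mean output is a $d$-tame polynomial in $z$. This follows by induction on the depth, since $|u+z|+|1-u-z|\le1+2|z|$.

**Lemma 7.** Let $d,\ell\ge1$ be integers and $V=32d\min\{d,\ell\}$. There are finitely many nodes $t_i\in\{0\}\cup[2/V,1/16]$ and reals $\rho_i$ such that $\sum_i\rho_i=0$, $\sum_i|\rho_i|=V$, and every $d$-tame $f$ satisfies
$$\Big|f'(0)-\sum_i\rho_if(t_i)\Big|\le Ve^{-\ell}.$$

*Proof.* Let $q=\min\{d,\ell\}$, $\theta=q/(16d)$, and $t_i=\theta\sin^2(i\pi/2q)$ for $0\le i\le q$. Then $t_1\ge\theta/q^2=2/V$.

Let $\rho_i$ be the derivative at $0$ of the $i$-th Lagrange basis polynomial for these nodes. The formula is exact in degree at most $q$, so $\sum_i\rho_i=0$. The product form of the basis shows that $\rho_i$ has sign $(-1)^{i+1}$. The Chebyshev polynomial $T_q(1-2t/\theta)$ equals $(-1)^i$ at $t_i$ and has derivative $-2q^2/\theta$ at $0$. Hence $\sum_i|\rho_i|=2q^2/\theta=V$.

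If $q=d$, we are done. Otherwise $q=\ell$, and $|f|\le(1+\ell/d)^d\le e^\ell$ on the circle $|z|=8\theta$. By Cauchy's estimates, the Taylor terms of degree above $\ell$ total at most $e^\ell\sum_{j>\ell}8^{-j}\le e^{-\ell}$ on $[0,\theta]$. They do not affect $f'(0)$. ∎

A *$k$-test* is a randomized procedure that uses at most $k$ comparisons at one prompt and outputs a number in $[0,1]$.

**Lemma 8.** Let $\Lambda_1,\dots,\Lambda_M$ be priors over distributions on $\mathcal A$ of range at most $B$. Suppose that the mean of every $k$-test differs by at most $\delta$ between any two priors. Put $L_j(q)=\mathbb E_{p\sim\Lambda_j}\mathrm{KL}(p\|q)$, and let $\Pi=\{\pi_1,\dots,\pi_M\}$ consist of prompt-independent LMs. If a forward $(A,\varepsilon)$-competitive $(n,k)$-learner exists for every $\mathcal D$, then
$$(1-Mn\delta)\,\inf_q\frac1M\sum_jL_j(q)\le\frac AM\sum_jL_j(\pi_j)+\varepsilon.$$
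The same holds with all divergences reversed.

*Proof.* Let $\mathcal D$ be uniform on a finite set $\mathcal X$. Draw $j$ uniformly, and then draw $\pi^*(x)\sim\Lambda_j$ independently for each $x$. Averaging (2) over this choice bounds the learner's mean loss by the right-hand side.

Draw a test prompt $x_0$. Condition on the values of the $n+1$ prompts, and suppose they are distinct, which has probability tending to $1$ as $|\mathcal X|\to\infty$. Given $j$, the output $\hat\pi(x_0)$ is independent of $\pi^*(x_0)$. Call its law $Q_j$.

Replace $\Lambda_j$ by $\Lambda_1$ at one training prompt at a time. For each replacement, the rest of the experiment can be simulated inside a $k$-test. Hence $\mathrm{TV}(Q_j,Q_1)\le n\delta$, and the measure $\min_jQ_j$ has mass at least $1-Mn\delta$. Integrating the nonnegative losses $L_j$ against this measure gives the left-hand side. ∎

Write $\langle\pi-\nu,h\rangle=\mathbb E_\pi h-\mathbb E_\nu h$, where both expectations include $x\sim\mathcal D$.

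**Lemma 9.** Suppose that, for every mixture $\nu$ of $\Pi$, the estimate $Y$ in (4) satisfies $|Y|\le G$, and that $\bar h(x,a)=\mathbb E[Y\mid x,a]$ satisfies
$$\alpha\,\mathrm{KL}(\pi^*\|\nu)\le\mathrm{KL}(\pi^*\|\pi)+\langle\pi-\nu,\bar h\rangle+\zeta\qquad\text{for all }\pi\in\Pi.\tag{7}$$
Then, for $0<\beta\le\min\{\alpha,G\}$ and $\lambda=\beta/(8CG^2)$,
$$(\alpha-\beta)\,\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)\le(1+\beta)\mathrm{OPT}+\zeta+\frac{8CG^2\ln|\Pi|}{\beta n}.$$

*Proof.* We have $|\lambda X_t|\le1/8$ and $\sum_\pi p_t(\pi)X_t(\pi)=0$, so each $p_t$ is a probability vector. Let $\pi$ attain OPT. From $p_{n+1}(\pi)\le1$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_tX_t(\pi)\le\frac{\ln|\Pi|}\lambda+\lambda\sum_tX_t(\pi)^2.\tag{8}$$
Given the past, $X_t(\pi)$ has mean $\langle\pi-\nu_t,\bar h\rangle$, which is at least $\alpha\,\mathrm{KL}(\pi^*\|\nu_t)-\mathrm{OPT}-\zeta$. Its second moment is at most
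$$G^2\,\mathbb E_x\sum_a\frac{(\pi-\nu_t)^2}\mu\le4CG^2\,\mathbb E_x\sum_a(\sqrt\pi-\sqrt{\nu_t})^2\le8CG^2\big(\mathrm{OPT}+\mathrm{KL}(\pi^*\|\nu_t)\big).$$
The last step uses the triangle inequality through $\sqrt{\pi^*}$ and the bound $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Take expectations in (8), divide by $n$, and use convexity of KL. ∎

### C.2 Proofs for Section 3

Throughout this subsection, $\ell=\lceil B+\ln n\rceil$.

*Proof of Theorem 3(a).* Put $y=B/A$. Since $k_{\rm eff}\ge1$, we may assume $y\ge2$. Apply Lemma 7 with $d=2k$, so that $V\le128k_{\rm eff}$, and let $g=\lceil2Vy\rceil\le3Vy$. It suffices to prove
$$\ln(4g)\ge y-\ln y-9.\tag{9}$$
Let $M=\lfloor e^B/(Bg)\rfloor$. If $M=0$, then $g>e^B/B\ge e^y/y$ and (9) holds. Otherwise $N=Mg$ lies in $[e^B/(2B),\,e^B/B]$.

**Construction.** Divide $N$ responses into groups $\mathcal A_1,\dots,\mathcal A_M$ of size $g$. Let
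$$\pi_j=\tfrac12U+\tfrac12\mathrm{Unif}(\mathcal A_j),$$
which has range $\ln(M+1)\le B$. For $\xi\in\{0,1\}^{\mathcal A}$, define $p_\xi(a)\propto e^{B\xi_a}$. Let $e_a$ denote a unit vector.

For $s\in\{0,1\}^M$, let $\mathrm{Ber}(t,s)$ be the law of $\xi$ with independent coordinates of mean $ts_{j'}$ on each group $\mathcal A_{j'}$. With $s$ uniform, define
$$\tilde\Lambda_j=\mathrm{Unif}\{e_a:a\in\mathcal A_j\}+\frac2g\,\mathbb E_s\sum_i\big(|\rho_i|-(2s_j-1)\rho_i\big)\,\mathrm{Ber}(t_i,s).$$
This measure is nonnegative. Its second part, the decoys, has mass $2V/g\le1/y$ for every $j$. Let $\Lambda_j$ be the law of $p_\xi$ when $\xi$ is drawn from $\tilde\Lambda_j/(1+2V/g)$.

**Indistinguishability.** Let $F(\xi)$ be the mean of a $k$-test under $p_\xi$. A comparison, even an exact one, can be simulated by reading two coordinates of $\xi$. Hence $f_s(t)=\mathbb E_{\mathrm{Ber}(t,s)}F$ is $2k$-tame.

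Put $D_j=\sum_{a\in\mathcal A_j}(F(e_a)-F(0))$. Then $f_s'(0)=\sum_{j'}s_{j'}D_{j'}$, and so
$$2\,\mathbb E_s\big[(2s_j-1)f_s'(0)\big]=D_j.$$
By Lemma 7, up to an error of at most $(2V/g)e^{-\ell}\le e^{-\ell}/2$,
$$\int F\,d\tilde\Lambda_j=F(0)+\frac{D_j}g+\frac2g\,\mathbb E_s\sum_i|\rho_i|f_s(t_i)-\frac{D_j}g.$$
The right-hand side does not depend on $j$. Lemma 8 therefore applies with $\delta=e^{-\ell}$, and $Mn\delta\le1/B$.

**Loss of the best model.** For $a\in\mathcal A_j$, we have $p_{e_a}\le2g\pi_j$ pointwise. Thus $\mathrm{KL}(p_{e_a}\|\pi_j)\le\ln(2g)$.

For the decoys, use $\mathrm{KL}(p_\xi\|\pi_j)\le\ln2+\mathrm{KL}(p_\xi\|U)$. The last term is zero if $\xi=0$. Otherwise it is at most $\ln(N/|\xi|)\le\ln(2N/(|\xi|+1))$, where $|\cdot|$ is the Hamming weight.

A binomial variable $Z$ with positive mean satisfies $\mathbb E[1/(Z+1)]\le1/\mathbb EZ$. Applying this first to $|\xi|$ and then to $|s|$ gives, for $t\ge2/V$,
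$$\mathbb E_s\mathbb E_{\mathrm{Ber}(t,s)}\frac{2N\,\mathbf 1\{s\ne0\}}{|\xi|+1}\le\mathbb E_s\Big[\frac{MV}{|s|};\,s\ne0\Big]\le\mathbb E_s\frac{2MV}{|s|+1}\le4V\le g.$$
By Jensen's inequality, $\mathbb E_s\mathbb E_{\mathrm{Ber}(t_i,s)}\mathrm{KL}(p_\xi\|\pi_j)\le\ln2+\ln(1+g)\le\ln(4g)$. This also holds at the node $t_i=0$. Each decoy coefficient is at most $2|\rho_i|$, so
$$L_j(\pi_j)\le\ln(2g)+\frac{4V}g\ln(4g)\le(1+2/y)\ln(4g).$$

**Loss of the learner.** The distributions $p_{e_a}$ average to $U$, so $q=U$ minimizes their average forward divergence. Therefore
$$\inf_q\frac1M\sum_jL_j(q)\ge(1-1/y)\,\mathrm{KL}(p_{e_a}\|U).$$
The entropy of $p_{e_a}$ is at most $\ln2+Ne^{-B}\ln N\le\ln2+1$. Hence $B-\ln B-3\le\mathrm{KL}(p_{e_a}\|U)\le B$.

Lemma 8 with $\varepsilon=1$ now gives
$$B-\ln B-A-5\le A(1+2/y)\ln(4g).$$
Divide by $A$ and use $(\ln B)/A\le\ln y+1$ to obtain $y-\ln y-7\le(1+2/y)\ln(4g)$. If $\ln(4g)\le y$, this implies (9). Otherwise (9) is immediate. ∎

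*Proof of Theorem 3(b).* We may assume $\gamma B\ge3$. Let $\mathcal A=\{0,1,\dots,\lceil e^B\rceil\}$. Let $p_u$ be the distribution that is constant on the nonzero responses and under which each of them beats $0$ with probability $u$. Set
$$u_1=\sigma(-\gamma B),\qquad u_2=\sigma(-\gamma(B-1))\le e^{1-\gamma B},\qquad\pi_j=p_{u_j}.$$
For $u\in[u_1,u_2+1/16]\subset[u_1,1/2]$, the range of $p_u$ is at most $B$. Also $\pi_1(0)>0.48$ and $\pi_2(0)<0.27$. By Pinsker's inequality, every $q$ has average divergence at least $0.02$ from $\pi_1$ and $\pi_2$, in either direction.

Apply Lemma 7 with $d=k$, so that $V\le64k_{\rm eff}$, and put $\eta=V(u_2-u_1)$. Let $\rho_i^\pm$ be the positive and negative parts of $\rho_i$. Define measures on the parameter $u$ by
$$\tilde\Lambda_1=\delta_{u_1}+\int_{u_1}^{u_2}\sum_i\rho_i^+\delta_{u+t_i}\,du,\qquad\tilde\Lambda_2=\delta_{u_2}+\int_{u_1}^{u_2}\sum_i\rho_i^-\delta_{u+t_i}\,du.$$
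Both have mass $1+\eta/2$. Normalize them to obtain the priors.

If $f(u)$ is the mean of a $k$-test under $p_u$, then $z\mapsto f(u+z)$ is $k$-tame. Integrating Lemma 7 over $u\in[u_1,u_2]$ shows that the two prior means differ by at most $\delta=\eta e^{-\ell}$. Moreover, $L_j(\pi_j)\le(\eta/2)\cdot2B=\eta B$.

If $\eta\le1/(500AB)$, the left side of Lemma 8 exceeds $0.019$ and the right side is at most $0.012$. This is impossible, so $V\ge e^{\gamma B-1}/(500AB)$. ∎

### C.3 Proofs for Section 4

*Proof of Theorem 4.* Fix a prompt and a mixture $\nu$. Let $w=\pi^*/\nu$ and $\Delta_{ab}=\ln(w_a/w_b)$, so that $|\Delta_{ab}|\le2B$. By the mean value theorem,
$$D_{ab}:=\mathbb P_{\pi^*}(a\succ b)-\mathbb P_\nu(a\succ b)=\gamma\,\tau_{ab}\Delta_{ab}\quad\text{for some }\tau_{ab}\in[\tau,1/4].$$
Put $\psi(a)=\mathbb E_{b\sim\nu}D_{ab}$, $c_0=4\tau/(\gamma(B+1))$ and $h=1+c_0\psi$. Antisymmetry of $D$ gives $\mathbb E_\nu h=1$. Also $|c_0\psi|\le2\tau\le1/2$.

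With $a,b\sim\nu$ independent, let
$$\mathcal J=\tfrac12\mathbb E[(w_a-w_b)\Delta_{ab}]=\mathrm{KL}(\pi^*\|\nu)+\mathrm{KL}(\nu\|\pi^*).$$
Symmetrizing in $a$ and $b$ gives
$$\mathbb E_{\pi^*}\psi=\tfrac12\mathbb E[(w_a-w_b)D_{ab}]\ge\gamma\tau\mathcal J,$$
$$\mathbb E_{\pi^*}\psi^2\le\frac{\gamma^2}{32}\,\mathbb E[(w_a+w_b)\Delta_{ab}^2]\le\frac{\gamma^2(B+1)}8\,\mathcal J.$$
The last step uses $w_a+w_b=(w_a-w_b)\coth(\Delta_{ab}/2)$ for $w_a\ne w_b$, together with $z\coth(z/2)\le2+|z|$. Hence
$$\mathbb E_{\pi^*}\ln h\ge c_0\mathbb E_{\pi^*}\psi-c_0^2\,\mathbb E_{\pi^*}\psi^2\ge\frac{2\tau^2}{B+1}\,\mathrm{KL}(\pi^*\|\nu).$$

The estimate (5) has conditional mean $h-1$ and is bounded by $G=c_0C$. Averaging over prompts and using (3) gives (7) with $\alpha=2\tau^2/(B+1)$ and $\zeta=0$. Apply Lemma 9 with $\beta=\alpha/2\le G$, noting that $c_0/\alpha=2/(\gamma\tau)$. ∎

### C.4 Proofs for Section 5

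A *$(Q,K,J)$-procedure* is a deterministic decision tree that asks at most $Q$ yes/no questions and receives at most $K$ answers "yes" along any path. Each question is a function of at most $J$ fresh labels at the current prompt. Write $r=\ln\pi^*(\cdot\mid x)$.

**Lemma 10.** Fix responses $a,b_1,\dots,b_m$, known reals $o_1,\dots,o_m$, and $\kappa,\delta\in(0,1/2]$. There is a $(Q,K,J)$-procedure that estimates
$$S=\max_i\{r(b_i)-r(a)+o_i\}$$
within $5\kappa$ with probability at least $1-\delta$, where
$$J=O\Big(\frac{\ln(m/\delta)}{\gamma^2\kappa^2}\Big),\qquad Q=O\Big(m+\frac{JBe^{\gamma B}}\kappa\Big),\qquad K=O\Big(\frac{JB^2}{\kappa^2}\Big).$$

*Proof.* Discard the indices with $o_i<\max_jo_j-B$, which cannot attain the maximum. Divide the rest into at most $B/\kappa+1$ buckets, within each of which the offsets differ by at most $\kappa$.

Scan each bucket while keeping a leader. For each new response, ask whether it wins at least a fraction $\frac12(\sigma(\gamma\kappa)+\sigma(2\gamma\kappa))$ of $J$ comparisons against the leader. If so, it becomes the leader.

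We have $\sigma(2\gamma\kappa)-\sigma(\gamma\kappa)\ge\gamma\kappa/6$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta/2$: every "yes" raises the leader's value of $r$ by at least $\kappa$, and every "no" rejects a response at most $2\kappa$ above the leader. Each bucket then yields at most $B/\kappa$ answers "yes". Restricting the maximum to the final leaders lowers $S$ by at most $3\kappa$.

For each final leader $b$, let $p=\mathbb P_{\pi^*}(b\succ a)$. Both $p$ and $1-p$ are at least $e^{-\gamma B}/2$. Ask "did $b$ win?" one label at a time until $J$ answers are "yes", and estimate $p$ by $J$ divided by the number of trials. Estimate $1-p$ in the same way by asking "did $a$ win?".

By the multiplicative Chernoff bounds, each estimate is within a factor $e^{\gamma\kappa}$ except with probability $2e^{-\Omega(J\gamma^2\kappa^2)}$. So all of them are accurate with probability at least $1-\delta/2$. Each then uses $O(Je^{\gamma B})$ questions, and $r(b)-r(a)=\gamma^{-1}\ln(p/(1-p))$ is estimated within $2\kappa$.

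Output the largest estimated value of $r(b_i)-r(a)+o_i$ among the leaders. To enforce the budgets on every path, stop and output $0$ when either is exhausted. With suitable constants, this happens only on the failure events. ∎

**Lemma 11.** Let $F$ be the output of a $(Q,K,J)$-procedure, with $|F|\le G_0$ and $G_0\ge1$. Let $0<\kappa\le1/2$ and $H=K\ln(Q+1)+\ln(2G_0/\kappa)$. For every $\omega\in[1,\sqrt Q]$, there is an estimator $Y$ that uses $O(JQH/\omega)$ labels and satisfies
$$|\mathbb EY-\mathbb EF|\le\kappa,\qquad|Y|\le e^{O(\omega H)}.$$

*Proof.* A leaf is determined by the positions of its answers "yes", so there are $L\le(Q+1)^K$ leaves.

Fix a leaf. Imagine asking all questions on its path independently, and padding the list to length $Q$ with questions whose answers are certain. Divide the list into $u=\lceil\omega^2\rceil\le Q$ blocks of size at most $2Q/u$. Let $Z_j$ indicate that all answers in block $j$ agree with the path, and let $\bar Z$ be the average of the $Z_j$. The probability of reaching the leaf is $\mathbb P(\bar Z=1)$.

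Consider the polynomial
$$\chi(z)=\frac{T_q(z+1/u)}{T_q(1+1/u)}=\sum_{j=0}^q\chi_jz^j.$$
It equals $1$ at $z=1$. Since $T_q(1+1/u)\ge\frac12(1+u^{-1/2})^q\ge2^{q/\sqrt u-1}$, its absolute value on $[0,1-1/u]$ is at most $2^{1-q/\sqrt u}$. The Chebyshev recurrence gives $\sum_j|\chi_j|\le5^q$.

Draw block indices $I_1,\dots,I_q$ independently and uniformly. Evaluate only these blocks, each at most once. Given $(Z_j)$, the statistic $\sum_j\chi_jZ_{I_1}\cdots Z_{I_j}$ has mean $\chi(\bar Z)$. It therefore estimates the probability of the leaf with bias at most $2^{1-q/\sqrt u}$, using at most $2qQJ/u$ labels.

To define $Y$, choose a leaf uniformly and multiply its statistic by $L$ times its output. Take $q=\lceil\sqrt u\log_2(2LG_0/\kappa)\rceil=O(\omega H)$. The total bias is at most $\kappa$, and $|Y|\le LG_05^q$. ∎

*Proof of Theorem 5.* Set $\kappa=\varepsilon/(25B)$, $\mu=U$ and $C=e^B$.

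**The forward weight.** Replace each $\pi\in\Pi$ by $(1-\kappa)\pi+\kappa U$. This raises OPT by at most $2\kappa$. Let $\alpha=1/A$. For any mixture $\nu$ of the new class, $v=(\pi^*/\nu)^\alpha$ satisfies $v\le e^{\alpha B}/\kappa$. By concavity, $\mathbb E_{\nu(x)}v\le1$ at every prompt.

Take $m=\lceil e^{\alpha B}/\kappa^2\rceil$ in (6). Exchangeability gives $\mathbb E_{\nu(x)}h=1$. Jensen's inequality gives
$$h\ge\frac{(m+1)v}{v+m}\ge\frac v{1+\kappa},\qquad\text{so}\qquad\mathbb E_{\pi^*}\ln h\ge\alpha\,\mathrm{KL}(\pi^*\|\nu)-\kappa.\tag{10}$$

**Estimating the weight.** Draw $b_1,\dots,b_m\sim\nu(x)$ and independent standard exponentials $E_1,\dots,E_m$. Use the offsets
$$o_i=\ln\frac{\nu(a\mid x)}{\nu(b_i\mid x)}-\frac{\ln E_i}\alpha$$
in Lemma 10. Given the $b_i$, the variable $e^{-\alpha S}=\min_iE_iv(a)/v(b_i)$ is exponential with rate $\sum_iv(b_i)/v(a)$. Consequently
$$h(x,a)=\mathbb E\,\phi(S),\qquad\phi(z)=(m+1)\big(1-\exp(-e^{-\alpha z})\big).$$
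The function $\ln\phi$ is $1$-Lipschitz, because $t/(e^t-1)\le1$ for $t>0$.

Let $\hat S$ be the estimate of Lemma 10 with $\delta=\kappa/(m+1)$. The *direct* estimator is $Y=\phi(\hat S)$. The *compressed* estimator is obtained by applying Lemma 11 to $\phi(\hat S)$, conditionally on the $b_i$ and $E_i$.

For the analysis, replace $\hat S$ by $S$ whenever they differ by more than $5\kappa$, and let $h^\circ(x,a)$ be the resulting mean of $\phi$. For both estimators,
$$e^{-5\kappa}h\le h^\circ\le e^{5\kappa}h,\qquad\big|\mathbb E[Y\mid x,a]-h^\circ(x,a)\big|\le2\kappa.$$
Apply (3) to $h^\circ$, and use (10) and $\mathbb E_\nu h^\circ\le e^{5\kappa}\le1+6\kappa$. This gives (7) with $\zeta=6\kappa+6\kappa+4\kappa=16\kappa$.

Now apply Lemma 9 with $\beta=\kappa/B$, where $G\ge1$ bounds $|Y|$. All divergences involved are at most $2B$. Thus, if $n\ge8Be^BG^2\kappa^{-2}\ln|\Pi|$,
$$\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)\le A(\mathrm{OPT}+23\kappa)\le A\cdot\mathrm{OPT}+\varepsilon,$$
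where OPT refers to the original class.

**The reverse direction.** Use the original class, fix a response $a_0$, and draw $a_t\sim U$. Estimate $r(a_t)-r(a_0)$ by Lemma 10 with $m=1$, zero offset and $\delta=\kappa/B$, clipping the result to $[-B,B]$. Used directly or compressed by Lemma 11, this gives an estimate $Y_t$ with bias at most $8\kappa$. Let $G$ bound $|Y_t|$, and output a minimizer over $\Pi$ of
$$\frac1n\sum_t\frac{\pi(a_t\mid x_t)}{U(a_t)}\Big(\ln\frac{\pi(a_t\mid x_t)}{U(a_t)}-Y_t\Big).$$
Up to a constant independent of $\pi$, this objective has mean within $8\kappa$ of $\mathrm{KL}(\pi\|\pi^*)$. By the maximal inequality for bounded averages, the expected excess divergence is at most
$$16\kappa+2e^B(B+G)\sqrt{2\ln(2|\Pi|)/n}.$$

**Counting labels and prompts.** In both directions, $J$, $K$ and $H$ are polynomial factors, and we may take $Q$ between $W$ and a polynomial multiple of $W$. The direct estimators have $G=m+1$ in the forward case and $G=B$ in the reverse case. Hence, for some polynomial factor $P_0\ge1$, either of the following suffices:

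1. $k\ge P_0W$ and $n\ge P_0e^{3B}\ln|\Pi|$, using the direct estimator.
2. $k\ge P_0W/\omega$ and $n\ge e^{P_0\omega}\ln|\Pi|$ for some $\omega\in[1,\sqrt W]$, using the compressed estimator.

Set $P=P_0^2$. If $k\ge P_0W$, the first condition holds. Otherwise take $\omega=P_0W/k>1$. The hypothesis $k^2\ge PW$ gives $\omega\le\sqrt W$, and the hypothesis $k\ln(n/\ln|\Pi|)\ge PW$ gives $n\ge e^{P_0\omega}\ln|\Pi|$. So the second condition holds. ∎

*Proof of Corollary 6.* Theorem 3 gives $k_{\rm eff}\ge cW/B^2$. Since $B+\ln n\le2\ln n$, the lower bound follows. For the upper bound, the case $|\Pi|=1$ is trivial. Otherwise $\ln|\Pi|\le B$ gives $\ln(n/\ln|\Pi|)\ge\frac12\ln n$, and Theorem 5 applies once $k\ge2P\max\{\sqrt W,W/\ln n\}$. ∎
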